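# Learning Continuous Time Bayesian Networks with Unbounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The best structure for a continuous time Bayesian network (CTBN) with $n$ variables and at most $k$ parents per variable can be found by scoring about $n^{k+1}$ families. We show how to avoid any exponential dependence on $k$. On polynomially many trajectories drawn from the standard Bayesian model, we find the exact maximizer of the Bayesian score with high probability, in time polynomial in both $n$ and $k$. For arbitrary parameters, a single trajectory of length $\tilde O(k^{2\ell}\gamma^{-2}\log n)$ reveals every arc that has mean squared effect at least $\gamma$ on the child's loops of length $\ell$. No mixing, reversibility or lower bound on the intensities is needed. We prove a matching lower bound, up to a power of $\log(1/\gamma)$. Finally, we determine exactly which finite families of irreducible intensity matrices allow a variable's parents to be learned from data polynomial in $k$. All other families require exponentially long trajectories.

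## 1 Introduction

In many dynamic systems, one component responds to a large number of others. A gene may have dozens of regulators, and a person may have hundreds of contacts. Often we only want to know which components these are. A table describing their joint effect would be too large to estimate, or even to store.

Continuous time Bayesian networks (CTBNs) (Nodelman et al., 2002) are a natural model for such systems. Nodelman et al. (2003) defined a Bayesian score for CTBN structures and studied **k-Learn**, the problem of maximizing it over structures with at most $k$ parents per variable. They proved that **k-Learn** takes polynomial time for fixed $k$ (their Theorem 4.1), and that the score is consistent in the limit of infinite data (their Theorem 5.9). Their algorithm enumerates parent sets, so the degree of the polynomial grows with $k$.

Later work has not removed this limitation for general intensity tables. The constraint-based algorithm of Bregoli et al. (2020) also enumerates sets of variables. Shpak et al. (2020) give finite-sample guarantees for log-linear intensities, in terms of a spectral gap and stationary probabilities that can be exponentially small in $n$. The closest results concern undirected models. Building on Bresler et al. (2018), Gaitonde et al. (2024) learn Markov random fields from Glauber dynamics in time $O(n^2\log n)$. Their constant is exponential in the order of the interactions, and they must observe the updates that leave the state unchanged. Gaitonde et al. (2025) need only the state changes and obtain a polynomial dependence on the degree, for reversible dynamics of the pairwise Ising model.

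In this paper, we allow arbitrary tables and any $k\le n-1$. We give an algorithm whose time and data requirements are polynomial in $k$, and which finds every arc that changes the child's propensity to leave a value and return to it (Theorem 4.1). On data from the Bayesian model, it solves **k-Learn** exactly, with high probability, in time whose exponent does not depend on $k$ (Theorem 4.2). We then show that its data requirement has the optimal exponents (Theorem 5.1), and that the dependencies it misses can require exponentially much data for any algorithm (Theorem 5.3).

Our statistic adapts two ideas of Gaitonde et al. (2024, 2025): estimating a squared difference by repeating a measurement within a short window, and using cycles of transitions as the measurement. Removing the bias of short windows by polynomial extrapolation is familiar from Hamiltonian learning (Stilck França et al., 2022). To our knowledge, the guarantees for unbounded in-degree, the two lower bounds and the classification are new.

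## 2 Continuous Time Bayesian Nets

We begin with the model and with the quantity that our algorithm measures.

### 2.1 The Model and the Data

A CTBN has $n\ge2$ variables $X_1,\dots,X_n$ with finite domains, and only one variable changes at a time. In state $x$, the variable $X_i$ moves to the value $y\ne x_i$ with intensity $q_i(y\mid x)$, which depends only on $x_i$ and the values of its parents. Its *exit intensity* is $q_i(x)=\sum_{y\neq x_i}q_i(y\mid x)$. We write $x^{j\leftarrow b}$ for the state $x$ with $x_j$ replaced by $b$.

Let $\mathcal G^*$ be the graph that contains $X_j\to X_i$ exactly when some intensity of $X_i$ depends on $x_j$. This is the minimal S-map of Nodelman et al. (2003). We assume that each variable has at most $k$ parents, where $1\le k\le n-1$. Except in Section 4.2, we choose the unit of time so that $q_i(x)\le1$ for all $i$ and $x$. Intensities may be zero, and the process need not be irreducible.

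The data $D$ consist of fully observed trajectories $\sigma_1,\dots,\sigma_H$, and $H=1$ is allowed. Each initial state is arbitrary, and may depend on the earlier trajectories. Trajectory $\sigma_r$ has duration $T_r+1$, where $T_r$ is a fixed positive integer. We call $T=\sum_rT_r$ the *length* of the data. For a function $f$ of the state, we write
$$\bar f=\frac1T\sum_r\int_0^{T_r}f(\sigma_r(t))\,dt .$$
The data are given as initial states and time-ordered lists of transitions, of total size $|D|$. Running times count arithmetic operations.

### 2.2 Loops and Arc Strength

**Definition 2.1** *A* loop *of length $\ell\ge2$ at a value $y$ is a sequence of $\ell$ transitions of one variable that starts and ends at $y$. For a loop $c$ of $X_i$ at $x_i$, its* weight *$w_i(c\mid x)$ is the product of the intensities of its transitions, with all other variables held at their values in $x$.* ∎

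**Definition 2.2** *The* $\ell$-strength *of $X_j$ on $X_i$ in state $x$ is*
$$s^{(\ell)}_{ij}(x)=\sum_{b\ne x_j}q_j(b\mid x)\sum_c\Big(w_i(c\mid x)-w_i(c\mid x^{j\leftarrow b})\Big)^2,$$
*where $c$ ranges over the loops of length $\ell$ at $x_i$.* ∎

If $X_j$ is not a parent of $X_i$, the strength vanishes identically. The mean strength $\bar s^{(\ell)}_{ij}$ records how much the transitions of $X_j$ matter in the states that the data visit.

**Example 2.3** *Suppose that a healthy person $X_i$ falls ill with intensity $u(x)$, an arbitrary function of the states of their contacts, and recovers with constant intensity $\mu$. The only loop of length $2$ has weight $\mu u(x)$. Thus $\bar s^{(2)}_{ij}$ is $\mu^2$ times the expected rate at which transitions of $X_j$ produce squared changes in $u$. If recovery is followed by a period of immunity, we use $\ell=3$ instead.*

## 3 Estimating Pattern Weights

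Fix two variables $X_i$ and $X_j$, which we call *the pair*. A *pattern* $\omega$ is a list of $p$ transitions of the pair, each specified by its variable, old value and new value. Let $w(\omega\mid x)$ be the product of the intensities along $\omega$, starting from $x$ and holding all other variables fixed. It is zero if $\omega$ cannot be followed from $x$. Given a function $\phi$ on patterns with $|\phi|\le2$, let
$$s_\phi(x)=\sum_\omega\phi(\omega)\,w(\omega\mid x).$$
In this section we estimate $\bar s_\phi$. The difficulty is that the other variables do not stay fixed, and we do not know which of them matter.

### 3.1 The Short-Time Expansion

Start the process at $x$. Let $\omega$ be the list of the first $p$ transitions of the pair, and let $\tau$ be the time of the last of them. Define the signed density $F_x$ by $E_x[\phi(\omega);\tau\in dt]=F_x(t)\,dt$.

**Lemma 3.1** *The density of $\tau$ is at most $2^pt^{p-1}/(p-1)!$. Moreover,*
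$$F_x(t)=\frac{t^{p-1}}{(p-1)!}\sum_{m\ge0}a_m(x)\,t^m,\qquad a_0(x)=s_\phi(x),\qquad |a_m(x)|\le2^{p+1}(6k)^m .$$

**Proof.** We use a locality expansion of the kind that is standard for particle systems (Liggett, 1985). Consider functions $g(x,\omega)$ of the state and of the list of pair transitions made so far. Define
$$Jg(x,\omega)=\sum_{l\in\{i,j\}}\sum_{b\ne x_l}q_l(b\mid x)\,g\big(x^{l\leftarrow b},\ \omega\cdot(l,x_l,b)\big),$$
where the dot appends a transition to the list. Let $R=R_0+\sum_{l\notin\{i,j\}}R_l$, where $R_0$ is multiplication by $-q_i(x)-q_j(x)$, and
$$R_lg(x,\omega)=\sum_{b\ne x_l}q_l(b\mid x)\big(g(x^{l\leftarrow b},\omega)-g(x,\omega)\big).$$
Each of $J$, $R_0$ and $R_l$ has norm at most $2$ for the supremum norm. The operator $R$ generates the process killed at the next transition of the pair, so $e^{tR}$ is a contraction. Decomposing by the waiting times between the pair's transitions gives
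$$F_x(t)=\int_{t_1+\dots+t_p=t}\big(e^{t_1R}J\cdots e^{t_pR}J\phi\big)(x,\emptyset)\,dt_1\cdots dt_{p-1}.$$
The simplex has volume $t^{p-1}/(p-1)!$, so taking $\phi=1$ proves the first claim.

Now expand the exponentials. The integral of $\prod_r t_r^{m_r}/m_r!$ over the simplex is $t^{m+p-1}/(m+p-1)!$, where $m=\sum_rm_r$. There are $\binom{m+p-1}{p-1}$ tuples with sum $m$. Hence $m!\,a_m(x)$ is the average, over these tuples, of
$$\big(R^{m_1}J\cdots R^{m_p}J\phi\big)(x,\emptyset).\tag{1}$$
In particular, $a_0=s_\phi$.

To bound (1), expand each $R$ as a sum and apply the factors from right to left. For each resulting term, keep a set containing all the coordinates of $x$ on which it depends. Initially this set consists of the pair and its parents. The operators $J$ and $R_0$ do not enlarge it. The operator $R_l$ gives zero unless $l$ is in the set, and otherwise adds at most $k$ coordinates.

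Before the $r$th application of $R$, the set therefore has at most $(r+1)k$ members outside the pair. That application turns each term into at most $(r+1)k+1\le3rk$ nonzero terms. So (1) is at most $2\cdot2^p\prod_{r=1}^m6rk=2^{p+1}(6k)^mm!$ in absolute value. ∎

The bound involves neither the domain sizes nor the number of children of any variable.

### 3.2 The Estimator

Lemma 3.1 suggests looking at windows of duration $\Delta=1/(12k)$. We weight each window by a polynomial that cancels the leading error terms.

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials on $[0,1]$ for the weight $u^{p-1}$. In terms of Jacobi polynomials, $\pi_r(u)=\sqrt{2r+p}\,P_r^{(p-1,0)}(1-2u)$. The maximum of $|\pi_r|$ on $[0,1]$ is $\pi_r(0)=\sqrt{2r+p}\binom{r+p-1}{r}$ (Szegő, 1975, Section 4.3 and Theorem 7.32.1). For an integer $M\geq1$, let
$$K(u)=\sum_{r<M}\pi_r(0)\pi_r(u),\qquad \kappa=K(0)=O_p(M^{2p}).$$
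Then $|K|\le\kappa$ on $[0,1]$. By orthonormality,
$$\int_0^1K(u)^2u^{p-1}du=\kappa,\qquad \int_0^1K(u)\,u^{p-1+m}du=\mathbf 1\{m=0\}\quad(0\le m<M).\tag{2}$$

For a time $t$ in trajectory $\sigma_r$, let $\omega$ be the list of the next $p$ transitions of the pair, and let $t+\tau$ be the time of the last one. Put $Z_r(t)=\phi(\omega)K(\tau/\Delta)$ if $\tau\le\Delta$, and $Z_r(t)=0$ otherwise. With $\rho=\Delta^p/(p-1)!$, our estimator is
$$\hat s_\phi=\frac1{\rho T}\sum_r\int_0^{T_r}Z_r(t)\,dt .$$

**Proposition 3.2** *Let $0<\epsilon\le1$ and $0<\delta<1$, and let $M$ be the least integer with $\kappa\,2^{p+2-M}\le\epsilon/2$. There is a constant $C_p$ such that, if*
$$T\ge C_p\,k^{p-1}\epsilon^{-2}\ln^{2p}(2/\epsilon)\ln(2/\delta),$$
*then $|\hat s_\phi-\bar s_\phi|\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** Note that $M=O_p(\ln(2/\epsilon))$. Let $\mu(x)$ be the conditional mean of $Z_r(t)$ given the past, when the state at time $t$ is $x$. By Lemma 3.1 and (2),
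$$|\mu(x)/\rho-s_\phi(x)|\le\kappa\sum_{m\ge M}2^{p+1}(6k\Delta)^m=\kappa\,2^{p+2-M}\le\epsilon/2 .\tag{3}$$
By the same two facts, the conditional second moment of $Z_r(t)$ is at most $2^{p+2}\rho\kappa$. Also, $|Z_r(t)|\le2\kappa$.

For an offset $o\in[0,\Delta)$, let $S_o$ be the sum of $Z_r(t)-\mu(\sigma_r(t))$ over all $r$ and all times $t=o,o+\Delta,\dots$ below $T_r$. The corresponding windows are disjoint, so $S_o$ is a sum of $N=T/\Delta$ martingale differences. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
$$E\,e^{\lambda S_o}\le\exp\big(\lambda^2\,2^{p+2}\rho\kappa N\big)\qquad\text{for }|\lambda|\le1/(4\kappa).$$
By Jensen's inequality, the same bound holds for $S=\Delta^{-1}\int_0^\Delta S_o\,do$. Taking $\lambda=\pm\epsilon/(2^{p+4}\kappa)$ gives
$$P\big(|S|\ge\rho N\epsilon/2\big)\le2\exp\Big(-\frac{\rho N\epsilon^2}{2^{p+6}\kappa}\Big).$$
Finally, $S/(\rho N)=\hat s_\phi-\bar\mu/\rho$ and $\rho N=T\Delta^{p-1}/(p-1)!$. Together with (3), this proves the claim. ∎

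## 4 Learning CTBN Structure

We now apply the estimator to structure learning, first for arbitrary parameters and then under the Bayesian model.

### 4.1 Finding the Arcs

Fix $\ell\ge2$ and let $p=2\ell+1$. For a loop $c$ of $X_i$ of length $\ell$ and a transition $e$ of $X_j$, set
$$\phi(c,c,e)=1,\qquad\phi(c,e,c)=-2,\qquad\phi(e,c,c)=1.$$
Let $\phi$ vanish on all other patterns. In each of the three patterns, $X_j$ moves while $X_i$ has its original value. So if $e$ takes $X_j$ to $b$, their total contribution to $s_\phi(x)$ is
$$q_j(b\mid x)\,(w^2-2ww'+w'^2),\qquad w=w_i(c\mid x),\quad w'=w_i(c\mid x^{j\leftarrow b}).$$
Thus $s_\phi=s^{(\ell)}_{ij}$.

Given a target strength $\gamma$, our algorithm computes $\hat s_\phi$ with $\epsilon=\gamma/3$ for every ordered pair. It returns the graph $\hat{\mathcal G}$ of arcs whose estimates exceed $\gamma/2$.

**Theorem 4.1** *For each $\ell\ge2$ there is a constant $C_\ell$ with the following property. Let $0<\gamma\le1$ and $0<\delta<1$, and suppose that*
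$$T\ge C_\ell\,k^{2\ell}\gamma^{-2}\ln^{4\ell+2}(2/\gamma)\,\ln(n/\delta).\tag{4}$$
*Then, with probability at least $1-\delta$, we have $\hat{\mathcal G}\subseteq\mathcal G^*$, and $\hat{\mathcal G}$ contains every arc $X_j\to X_i$ with $\bar s^{(\ell)}_{ij}\ge\gamma$. The running time is always polynomial in $n$, $|D|$ and $\ln(2/\gamma)$, and its expectation is*
$$O_\ell\big(nT+n^2\,Tk^{-2\ell}\ln(2/\gamma)\big).$$

**Proof.** Apply Proposition 3.2 to each ordered pair with failure probability $\delta/n^2$. All the estimates are then within $\gamma/3$ of the mean strengths, and the mean strength of a non-arc is zero. This proves the statement about $\hat{\mathcal G}$.

To compute the estimates, link each transition to the previous and next transitions of the same variable. Call $2\ell$ consecutive transitions of one variable a *burst* if they span a time of at most $\Delta$. Any pattern that contributes to an estimate consists of a burst and one further transition within time $\Delta$ of the start of the burst. We find all bursts and scan the data within this distance of each.

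For each transition found, the links show in constant time whether it and the burst form $p$ consecutive transitions of the pair. Suppose that they do, at times $t_1<\dots<t_p$. Let $t_0$ be the time of the pair's preceding transition, or $0$ if there is none. Their contribution to $\int Z_r(t)\,dt$ is
$$\phi(\omega)\int K\big((t_p-t)/\Delta\big)\,dt\quad\text{over}\quad\max(t_0,\,t_p-\Delta)\le t<\min(t_1,\,T_r).$$
This takes $O(M)$ operations to evaluate. At most $|D|^2$ combinations of a burst and a transition are examined, which gives the worst-case bound.

For the expectation, realize the transitions of the variables as subsets of $n$ independent Poisson processes of rate $1$. The total duration is at most $2T$, so $E|D|=O(nT)$. The expected number of combinations of a burst with another transition in range is at most $2nT\cdot\Delta^{2\ell-1}\cdot2n\Delta=O(n^2Tk^{-2\ell})$. By (4), the costs of constructing $K$ and writing the output are absorbed in the stated bound. ∎

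In particular, $\hat{\mathcal G}=\mathcal G^*$ on this event whenever all arcs have mean strength at least $\gamma$. When $T$ is at the threshold (4), the first term of the running time is the cost of reading the data, and the second does not depend on $k$. If nothing is known about the in-degree, we can take $k=n-1$.

### 4.2 Maximizing the Bayesian Score

The score of Nodelman et al. (2003) is
$$\mathrm{score}_B(\mathcal G:D)=\ln P(D\mid\mathcal G)+\ln P(\mathcal G).$$
Their parameter prior makes the rows of the conditional intensity matrices independent. Each row has an exit intensity $q$ with a Gamma density proportional to $q^\alpha e^{-\tau q}$. It has an independent Dirichlet vector $\theta$ of jump probabilities, so that each intensity in the row has the form $q\theta_y$.

We fix $\alpha\ge0$, $\tau>0$ and a common positive Dirichlet parameter, and we suppose that all domains have between $2$ and $d$ values. The structure prior $P(\mathcal G)$ can be any distribution on graphs with at most $k$ parents per variable. Data are *drawn from the model* if we sample a structure and parameters from the prior, and then sample $H$ independent trajectories of unit duration. Their initial states come from an arbitrary fixed distribution $P^0$.

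**Theorem 4.2** *There is a constant $C$, depending only on $d$ and the hyperparameters, with the following property. For every $k\le n-1$ and $0<\delta<1$, if $D$ is drawn from the model with $H\ge(n/\delta)^C$, then **k-Learn** is solved exactly on $D$, with probability at least $1-\delta$, by an algorithm that runs in time $(n|D|/\delta)^C$.*

**Proof.** Below, $c$ and $C'$ denote positive constants that depend only on $d$ and the hyperparameters. Let $\mathcal G$ be the sampled structure. We first show that Theorem 4.1 recovers it.

There are at most $nd^n$ exit intensities, and the Gamma distribution has an exponential tail. So with probability at least $1-\delta/8$, all of them are at most $\Lambda=C'(n+\ln(1/\delta))$, where we may assume $\Lambda\ge2$. We rescale time by $\Lambda$ and keep the first two units of each trajectory. This gives data of length $T=H$ from a CTBN with exit intensities at most $1$.

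Fix an arc $X_j\to X_i$ of $\mathcal G$ and a state $x$, and choose values $y\ne x_i$ and $b\ne x_j$. Let $u$ and $v$ be the original intensities of the transitions $x_i\to y$ and $y\to x_i$, with the other variables as in $x$. Let $u'$ and $v'$ be the same intensities when $X_j=b$, and let $r$ be the original intensity $q_j(b\mid x)$. After rescaling,
$$s^{(2)}_{ij}(x)\ge\Lambda^{-5}\,r\,(uv-u'v')^2 .$$

These five intensities lie in different rows, so they are independent. Each exit intensity has a bounded density, and each jump probability is either $1$ or Beta distributed. Hence each such factor, and each of the five intensities, is at most $t$ with probability at most $C't^c$. Writing $u=q\theta_y$ and conditioning on everything except $q$ gives
$$P(|uv-u'v'|\le t)\le P(\theta_yv\le\sqrt t)+C'\sqrt t .$$
Adjusting the constants, we obtain $P\big(r(uv-u'v')^2\le\eta\big)\le C'\eta^c$ for all $\eta>0$.

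Call $x$ *good* for the arc if $r(uv-u'v')^2>\eta$. By Markov's inequality, the good states have $P^0$-probability at least $1/2$, except with prior probability $2C'\eta^c$. Choose $\eta$ to be a large enough fixed power of $\delta/n$. Then this holds for all arcs at once with probability at least $1-\delta/8$.

Condition on parameters with both properties. Each trajectory independently starts in a good state, and stays there for rescaled time $1/n$, with probability at least $1/(2e)>1/6$. By Hoeffding's inequality, at least $H/12$ trajectories do so for every arc, except with probability $n^2e^{-H/72}\le\delta/8$. In that case every arc of $\mathcal G$ has mean strength at least
$$\gamma=\frac{\eta}{12\,n\Lambda^5}.$$
The quantity $1/\gamma$ is bounded by a fixed power of $n/\delta$, and $k<n$. So for large enough $C$, Theorem 4.1 applies with $\ell=2$ and failure probability $\delta/8$. Since $\mathcal G^*\subseteq\mathcal G$, we conclude that $P(\hat{\mathcal G}\ne\mathcal G)\le\delta/2$.

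It remains to relate recovery to the score. As $\hat{\mathcal G}$ is a function of $D$, the last bound says that
$$E\big[1-P(\mathcal G=\hat{\mathcal G}\mid D)\big]\le\delta/2 .$$
By Markov's inequality, with probability at least $1-\delta$ the posterior probability of $\hat{\mathcal G}$ exceeds $1/2$. The score is the log posterior plus a term that does not depend on the structure. So on this event, $\hat{\mathcal G}$ is its unique maximizer. ∎

For example, the theorem applies to the uniform prior over all $2^{n(n-1)}$ directed graphs. A typical network then has exponentially many parameters, and the data say nothing about almost all of them.

## 5 Structure Identifiability

The minimal S-map is determined by the process, but this does not tell us how much data it takes to find it. We now ask whether Theorem 4.1 uses more data than necessary, and whether its restriction to loops can be removed.

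Both lower bounds use randomly chosen CTBNs and two standard facts about jump processes (Brémaud, 1981). First, under a mixture of CTBNs, the intensity of a transition given the observed past is its posterior mean, and these intensities determine the law of the trajectory. Second, consider two laws $P$ and $P'$ with the same initial state and with bounded intensities $\lambda_e$ and $\lambda'_e$ for the transitions $e$. If $\lambda_e=0$ whenever $\lambda'_e=0$, then
$$KL(P\,\|\,P')=E_P\int\sum_e\Big(\lambda_e\ln\frac{\lambda_e}{\lambda'_e}-\lambda_e+\lambda'_e\Big)dt\le E_P\int\sum_e\frac{(\lambda_e-\lambda'_e)^2}{\lambda'_e}\,dt .\tag{5}$$

### 5.1 The Amount of Data Required

**Theorem 5.1** *For each $\ell\ge2$ there is a constant $c_\ell>0$ with the following property. Let $1600\le k\le n-1$ and $0<\gamma\le1/800$, and suppose that*
$$T\le\min\{c_\ell\,k^{2\ell}\gamma^{-2}\ln n,\ 2^{k/8}\}.$$
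*Given one trajectory of length $T$, no algorithm can provide the guarantee on $\hat{\mathcal G}$ in Theorem 4.1 with $\delta=1/4$ for all CTBNs with at most $k$ parents per variable. This holds regardless of running time, and even when all domains have at most $2\ell$ values.*

The first term in the minimum is the smaller one once $k$ exceeds a constant multiple of $\ln(\gamma^{-1}\ln n)$. In that range, (4) is optimal up to its power of $\ln(2/\gamma)$.

The idea is to let most of the parents of a target variable form a key that changes quickly and never repeats. Each key selects a fresh random sign, which masks the effect of the one remaining parent.

**Proof.** *The networks.* Let $r=\lfloor k/8\rfloor\ge200$ and $\beta=\sqrt{200\gamma}\le1/2$. We use the following variables.

- The *target* $Y$ takes values in $\mathbb Z_\ell$.
- There are $r$ *counter bits*. They store a number $e\in\{0,\dots,2^r-1\}$ in a Gray code, so that an increment changes one bit.
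- There are $3r$ *sweepers*. The value of each consists of a bit and a register in $\mathbb Z_\ell$.
- There are $m=n-4r-1\ge(n-1)/2$ *candidates* $W_1,\dots,W_m\in\{\pm1\}$. They have no parents and flip with intensity $1$.

The *key* $z$ consists of the counter and the sweepers' bits. The *lag* is $Y$ minus the sum of the registers, modulo $\ell$. We start in a fixed state with $e=0$, lag $0$, and exactly $r$ sweeper bits on. The number of sweeper bits that are on will stay between $r$ and $2r$. In states outside this range, only the candidates move.

The process is in a *sweep* if $e$ is even and fewer than $2r$ of these bits are on, or if $e$ is odd and more than $r$ are on. In the first case the sweepers whose bits are off are *eligible*, and in the second case those whose bits are on. At all other times the process is in a *pause*. During a pause, $Y$ and the sweepers are frozen, and the counter is incremented with intensity $1$ unless it has reached its last value.

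Fix an index $j$ and a sign $\xi_z$ for each key. During a sweep, $Y$ moves to $Y+1$ with intensity
$$\lambda=\begin{cases}(1+\beta\xi_zW_j)/2&\text{if the lag is }\ell-1,\\ 1&\text{otherwise.}\end{cases}$$
The eligible sweepers share the total intensity $r-\lambda$ equally. A sweeper that moves flips its bit and changes its register so that the lag becomes $0$.

There are always more than $r$ eligible sweepers during a sweep, so all exit intensities are at most $1$. Each variable has at most $4r+1\le k$ parents. The only candidate that is a parent of $Y$ is $W_j$.

Let $P_j$ be the law of the trajectory when the signs are independent and uniform. Let $P_0$ be the same law with $W_j$ replaced by $1$ in the formula for $\lambda$. Call an interval of a sweep on which the key is constant an *epoch*. Every epoch starts with lag $0$, and no key is used in two epochs.

*The arc is strong.* During a sweep, $Y$ has one loop of length $\ell$ with positive weight, namely $(1+\beta\xi_zW_j)/2$. So the strength of $W_j$ on $Y$ is $\beta^2$ throughout each sweep.

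Let $L=\lceil T/100\rceil$, which is at most $2^r$. By Markov's inequality, the first $L-1$ pauses last at most $T/2$ in total, with probability at least $0.98$. The duration of the first $L$ sweeps dominates a sum of $rL$ independent exponentials of rate $r$. By Chebyshev's inequality, it is at least $L/2$ with probability at least $1-4/(rL)\ge0.98$.

Suppose that both events occur. If the first $L$ sweeps end by time $T$, then sweeps occupy at least $L/2\ge T/200$ of $[0,T]$. Otherwise they occupy at least $T/2$ of it. Hence the mean strength is at least $\beta^2/200=\gamma$ with probability at least $0.96$. An algorithm with the stated guarantee would therefore identify $j$ with probability greater than $0.7$ under each $P_j$.

*The data carry little information.* During a sweep, the total intensity of $Y$ and the sweepers is $r$, whatever the sign. So waiting times carry no information about $\xi_z$. Within the current epoch, the only informative events are the transitions of $Y$ out of lag $\ell-1$. Let $t_1,\dots,t_N$ be their times so far.

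When the lag is $\ell-1$, the posterior means of $\lambda$ under $P_j$ and $P_0$ are
$$\lambda_j=\frac12+\frac\beta2\tanh\Big(\operatorname{artanh}(\beta)\sum_{a=1}^NW_j(t_a)W_j(t)\Big),\qquad\lambda_0=\frac12+\frac\beta2\tanh\big(N\operatorname{artanh}\beta\big).$$
They agree unless $N\ge1$ and $W_j$ has flipped during the epoch. Since $\operatorname{artanh}\beta\le2\beta$, they differ by at most $2\beta^2N$. At other lags, and during pauses, the two laws have the same intensities.

Let $V$ be the number of transitions of $Y$ so far in the epoch. If the lag is $\ell-1$ and $N\ge1$, then $V\ge2\ell-1$. We also have $\lambda_0\ge1/4$ and $r-\lambda_0\ge1$. So the last integrand in (5), summed over $Y$ and the sweepers, is at most
$$5(\lambda_j-\lambda_0)^2\le20\beta^4\,V^2\,\mathbf 1\{V\ge2\ell-1\}\,\mathbf 1\{W_j\text{ has flipped in the epoch}\}.$$

From the start of an epoch, we can couple the process with three independent objects. These are a Poisson process of rate $1$ that contains the transitions of $Y$, the flips of $W_j$, and an exponential clock of rate $r-1$ by whose ring the epoch has ended. We have $V^2\mathbf 1\{V\ge2\ell-1\}\le2(2\ell-1)!\binom V{2\ell-1}$. At age $t$, the right side has expectation $2t^{2\ell-1}$ for the Poisson process, and $W_j$ has flipped with probability at most $t$. Each epoch therefore contributes, in conditional expectation, at most
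$$40\beta^4\int_0^\infty t^{2\ell}e^{-(r-1)t}\,dt=\frac{40\beta^4(2\ell)!}{(r-1)^{2\ell+1}} .$$
The expected number of epochs is at most $1+r(T+1)\le3rT$. Hence $KL(P_j\|P_0)=O_\ell(\gamma^2Tk^{-2\ell})$, which is at most $0.1\ln m$ if $c_\ell$ is small enough.

By Fano's inequality, a uniformly chosen $j$ is identified with probability at most
$$\frac{\max_jKL(P_j\|P_0)+\ln2}{\ln m}<0.3 .$$
This contradicts the bound of $0.7$ obtained above. ∎

### 5.2 Arcs That Preserve Loop Weights

A parent can change the intensities of its child without changing the weight of any loop. For a binary child, exchanging its two intensities has this effect. The general form of such a change is as follows.

**Definition 5.2** *Two intensity matrices $A$ and $A'$ over the same domain are* gauge equivalent *if there is a positive function $\psi$ with $A'(y,y')=A(y,y')\,\psi(y')/\psi(y)$ for all $y\ne y'$.* ∎

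We now show that gauge equivalence is the only obstacle to learning, and that it is an obstacle for every algorithm. We use a measure of influence that makes no reference to loops. Let $\nu_{ij}(x)$ be the total intensity, in state $x$, of those transitions of $X_j$ that change the intensity matrix of $X_i$.

**Theorem 5.3** *Let $\mathcal F$ be a finite set of irreducible intensity matrices over a common domain, with exit intensities at most $1$. Consider CTBNs in which the intensity matrix of $X_i$ belongs to $\mathcal F$ for every instantiation of its parents.*

*(a) Suppose that no two distinct members of $\mathcal F$ are gauge equivalent. Then there are a constant $C$, depending only on $\mathcal F$, and a polynomial-time algorithm with the following guarantee for $0<\gamma\le1$. If $T\ge(2k/\gamma)^C\ln(n/\delta)$, then with probability at least $1-\delta$ it returns only parents of $X_i$, including every $X_j$ with $\bar\nu_{ij}\ge\gamma$.*

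*(b) Otherwise, there is a constant $\gamma_0>0$, depending only on $\mathcal F$, such that for all $2\le k\le n-1$ there are two distributions over these CTBNs with the following properties. Under the first, $X_j$ is never a parent of $X_i$. Under the second, $\nu_{ij}(x)\ge\gamma_0$ in every state. Yet the laws of a trajectory of duration $t$ are within $t\,2^{1-k}$ in total variation.*

**Proof of (a).** Suppose that two irreducible matrices $A$ and $A'$ give the same weight to every loop at some value $y_0$. We show that they are gauge equivalent, by the argument behind Kolmogorov's cycle criterion (Kelly, 1979).

Every transition that is possible under one matrix lies on a loop at $y_0$ of positive weight. So the two matrices allow the same transitions. For each $y$, fix a possible path from $y$ back to $y_0$. Appending it shows that all possible paths from $y_0$ to $y$ have the same ratio of $A'$-weight to $A$-weight. Call this ratio $\psi(y)$. Extending a path by one transition gives $A'(y,y')/A(y,y')=\psi(y')/\psi(y)$, as required.

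Since $\mathcal F$ is finite, there are therefore constants $L$ and $0<\eta\le1$ with the following property. For any two distinct members of $\mathcal F$ and any value, some loop at that value has length at most $L$ and weights that differ by at least $\eta$. Hence
$$\sum_{\ell=2}^Ls^{(\ell)}_{ij}(x)\ge\eta^2\,\nu_{ij}(x)\qquad\text{for all }x .$$
Apply Theorem 4.1 for each $\ell=2,\dots,L$, with target strength $\eta^2\gamma/L$ and failure probability $\delta/L$. Return all the parents of $X_i$ that are found. ∎

**Proof of (b).** Let $A\ne A'$ in $\mathcal F$ be related by $\psi$. Scale $\psi$ so that its maximum is $1$, and let $\eta>0$ be its minimum. Let $a>0$ be the smallest exit intensity in $A$ and $A'$. We take $X_j$ to be binary, and write $z=(y,w)$ for the state of the pair $(X_i,X_j)$. Let $B(z,z')$ be the intensities of the process in which $X_i$ follows $A$ and $X_j$ flips independently with intensity $a\eta$.

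We modify $B$ by a Doob transform that depends on a bit $\xi\in\{0,1\}$. In the two distributions, respectively, we use the functions
$$h_\xi(y,w)=\begin{cases}\psi(y)&\xi=1\\1&\xi=0\end{cases}\qquad\text{and}\qquad h_\xi(y,w)=\begin{cases}\psi(y)&w=\xi\\1&w\ne\xi.\end{cases}$$
In both cases the sum $g=h_0+h_1$ equals $1+\psi(y)$. Given $\xi$, the pair moves from $z$ to $z'$ with intensity $B(z,z')\,h_\xi(z')/h_\xi(z)$.

The matrix of $X_i$ is then always $A$ or $A'$. In the first distribution it does not depend on $w$. In the second, every flip of $X_j$ changes it. The intensity of these flips lies in $[a\eta^2,a]$, so we can take $\gamma_0=a\eta^2$. The total exit intensity of the pair lies in $[a,1+a]$.

We add $k-1$ counter variables, each consisting of a bit and a register. The bits store a cyclic Gray code with $2^{k-1}$ values. The registers take values in a cyclic group whose elements we identify with the states of the pair. The counter advances with intensity $1+a$ minus the exit intensity of the pair, which lies in $[0,1]$. The variable that moves flips its bit and sets its register so that the registers sum to the current state of the pair. We start from a fixed state in which the sum also has this property.

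For each counter value and each register sum $z_0$, we independently draw the bit $\xi$ to be used there, with probabilities $h_\xi(z_0)/g(z_0)$. This defines a random CTBN on $k+1$ variables, so each has at most $k$ parents. Any remaining variables are constant.

Until the counter completes a cycle, each of its advances brings a bit $\xi$ that has not been used before. Suppose that since the last advance, a time $t$ has passed and the pair has followed a path from $z_0$ to $z$. The pair and the counter have total exit intensity $1+a$ for either value of $\xi$. So the prior probability of $\xi$ times the likelihood of this path is
$$\frac{h_\xi(z_0)}{g(z_0)}\cdot\frac{h_\xi(z)}{h_\xi(z_0)}\cdot e^{-(1+a)t}\prod B ,$$
where the product is over the transitions of the path. The posterior probability of $\xi$ is therefore $h_\xi(z)/g(z)$.

It follows that the intensity of $z\to z'$, given the observed past, is
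$$\sum_\xi\frac{h_\xi(z)}{g(z)}\,B(z,z')\,\frac{h_\xi(z')}{h_\xi(z)}=B(z,z')\,\frac{g(z')}{g(z)} .$$
This is the same under both distributions. So is the intensity of the counter, which is $1+a$ minus the sum of these terms. The two laws thus coincide up to the $2^{k-1}$th advance of the counter. The expected number of advances by time $t$ is at most $t$, and Markov's inequality completes the proof. ∎

In this construction, $X_i$ and $X_j$ are parents of each other under the second distribution. If the reverse arc is absent and the intensities are bounded below, we can detect that two variables are adjacent whatever their matrices are. Define
$$I_{ij}(x)=\sum_{b\ne x_j}q_j(b\mid x)\sum_{y\ne x_i}\big(q_i(y\mid x)-q_i(y\mid x^{j\leftarrow b})\big)^2 .$$

**Proposition 5.4** *Suppose that every $q_l(y\mid x)$ is at least $a>0$. Let $0<\gamma\le1$ and $\epsilon=a^8\gamma$. From data of length $O(k^7\epsilon^{-2}\ln^{16}(2/\epsilon)\ln(n/\delta))$, we can find in polynomial time a set of pairs with the following property. With probability at least $1-\delta$, all of them are adjacent in $\mathcal G^*$, and they include $\{X_i,X_j\}$ whenever $\bar I_{ij}\ge\gamma$ and $X_i$ is not a parent of $X_j$.*

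**Proof.** For $y\ne x_i$ and $b\ne x_j$, let $c$ and $c'$ be the two ways of going once around the square $\{x_i,y\}\times\{x_j,b\}$ from $(x_i,x_j)$. On patterns of length $8$, let $\phi(c,c)=\phi(c',c')=1$ and $\phi(c,c')=-2$, and let $\phi$ vanish elsewhere. Then
$$s_\phi(x)=\sum_{y,b}\big(w(c\mid x)-w(c'\mid x)\big)^2 .$$
Both $s_\phi$ and $s^{(2)}_{ij}$ vanish if the two variables are not adjacent.

Suppose that $X_i$ is not a parent of $X_j$. Define $u,v,u',v',r$ as in the proof of Theorem 4.2, and let $r'$ be the intensity with which $X_j$ returns from $b$ to $x_j$. The two weights then differ by $rr'(uv'-u'v)$. The identity
$$v(u+u')(u-u')=u(uv-u'v')+u'(uv'-u'v)$$
gives $2a^2|u-u'|\le|uv-u'v'|+|uv'-u'v|$. Squaring, multiplying by $r$ and summing yields $a^8I_{ij}\le s^{(2)}_{ij}+s_\phi$. By Proposition 3.2, we can estimate the mean of the right side to within $\epsilon/3$ for all pairs, scanning the transitions of each pair in turn. We return the pairs whose estimates exceed $\epsilon/2$. ∎

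## 6 Discussion and Conclusions

We have shown that the structure of a CTBN can be learned at a cost polynomial in the in-degree, although the number of parameters is exponential in it. The reason is that a trajectory changes one variable at a time. It occasionally shows us the same loop immediately before and after a single parent moves, and these occasions are enough to reveal the arc. Theorem 5.1 shows that their rarity determines the amount of data required. Theorem 5.3 shows that a dependency which leaves all loop weights unchanged can be hidden for exponentially long.

Our guarantees concern data generated by a CTBN. In particular, Theorem 4.2 is an average-case result, whereas enumerating parent sets maximizes the score on every data set. We have not tried to optimize its exponent, and we do not know whether a single trajectory of polynomial length would suffice there. It also remains open whether the power of $\ln(2/\gamma)$ in (4) can be removed, and whether the adjacencies found by Proposition 5.4 can always be oriented from polynomially much data.

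## References

Bregoli, A., Scutari, M., & Stella, F. (2020). A constraint-based algorithm for the structural learning of continuous-time Bayesian networks. arXiv:2007.03248.

Brémaud, P. (1981). *Point processes and queues: Martingale dynamics*. New York: Springer-Verlag.

Bresler, G., Gamarnik, D., & Shah, D. (2018). Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory, 64*, 4072–4080.

Gaitonde, J., Moitra, A., & Mossel, E. (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Gaitonde, J., Moitra, A., & Mossel, E. (2025). Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

Kelly, F. P. (1979). *Reversibility and stochastic networks*. Chichester: Wiley.

Liggett, T. M. (1985). *Interacting particle systems*. New York: Springer-Verlag.

Nodelman, U., Shelton, C. R., & Koller, D. (2002). Continuous time Bayesian networks. *Proceedings of the Eighteenth Conference on Uncertainty in Artificial Intelligence* (pp. 378–387).

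Nodelman, U., Shelton, C. R., & Koller, D. (2003). Learning continuous time Bayesian networks. *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2498.

Shpak, M., Miasojedow, B., & Rejchel, W. (2020). Structure learning for CTBN's via penalized maximum likelihood methods. arXiv:2006.07648.

Stilck França, D., Markovich, L. A., Dobrovitski, V. V., Werner, A. H., & Borregaard, J. (2022). Efficient and robust estimation of many-qubit Hamiltonians. arXiv:2205.09567.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence: American Mathematical Society.
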